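\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\epsilon}
\newcommand{\ct}{\mathsf t}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Convexity in the noise for optimal switching]{On convexity in the noise for\\ Kalman-Bucy switching problems with\\ one-factor linear payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the curvature of the value of an optimal switching problem under partial information, as a function of the noise in the model. We work in the Kalman-Bucy setting with constant coefficients and constant switching costs. The payoffs are linear in one factor of the signal, and this factor is an Ornstein-Uhlenbeck process or a Brownian motion. Suppose that the initial state is known and that no part of the signal is more persistent than the factor, a matrix inequality which always holds in dimension one. We prove that the value is then convex in the covariance matrix of the observation noise, for any number of modes and in any dimension. If the drift matrix is a non-positive multiple of the identity, the value is even convex in the amplitude of this noise. If in addition the payoffs vanish at the initial state, it is jointly convex in that amplitude, the amplitude of the signal noise and the switching costs. This proves the convexity in the volatility which Li, Nystr\"om and Olofsson observed numerically in their driftless example. For every positive drift, that convexity fails when the horizon is long and the costs are small.
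\end{abstract}

\maketitle

\section{Introduction}
\noindent
Optimal switching is a standard model for valuing a facility which can be run in several modes, when the revenue is random and every change of mode has a price. For the theory under full information we refer to \cite{DHP10} and its references. Li, Nystr\"om and Olofsson \cite{LNO14} introduced a version in which the manager cannot see the process which drives the revenue. In the linear case this process, the signal $X$, and the observation $Y$ solve
\begin{equation}\label{eq:system}
dX_t=FX_t\,dt+C\,dW_t,\qquad dY_t=GX_t\,dt+R^{1/2}dU_t,\qquad Y_0=0,
\end{equation}
where $W$ and $U$ are independent Brownian motions. Mode $j$ earns $f_j(X_t)$ per unit time and a switch from $j$ to $k$ costs $c_{j,k}$. A strategy $\mu$ enters mode $\xi_k$ at time $\tau_k$, and it may only use the filtration $\F^Y$ generated by $Y$. If $\mu_t$ denotes the mode at time $t$, the value of starting in mode $i$ is
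\begin{equation}\label{eq:value}
v_i=\sup_\mu\E\biggl[\int_0^Tf_{\mu_t}(X_t)\,dt-\sum_kc_{\xi_{k-1},\xi_k}\biggr].
\end{equation}

\subsection{The shape of the value function}
Section 7 of \cite{LNO14} computes the value in a scalar example with $R=1$, $X_0=0$ and two modes, $f_0=0$ and $f_1(x)=x$. The plots, made for $F=0$ and $F=1$, look convex in the volatility $C$ and concave in the gain $G$, and the authors give heuristic reasons for both features. Concavity in $G$ cannot hold near $G=0$, see Remark \ref{rmk:concave}. This leads to the question studied here. \emph{In which noise parameters does the value have a curvature of fixed sign, whatever the horizon and the switching costs?}

Under full information, and with linear payoffs, convexity in $C$ is immediate. The strategies can be taken adapted to $W$, and the profit of each of them is affine in $C$. Under partial information the set of strategies changes with $C$. Nor can one argue for each time separately. In the example, with $F=0$, the conditional mean of $X_t$ has standard deviation
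\begin{equation}\label{eq:sd}
\bigl(C^2t-(C/G)\tanh(CGt)\bigr)^{1/2},
\end{equation}
and for fixed $t$ this is strictly concave in $C$ when $C$ is large.

The closest earlier result is due to Olofsson \cite{O15}, who builds on the stopping problem in \cite{F78}. For the driftless example he proves that the value is monotone in the noise level, is convex in the conditional mean, and converges to the full information value. For quadratic criteria it is classical that the filtering error is concave in the noise covariances, since it is a minimum over linear filters. This underlies minimax filtering, see \cite{PL81}, and \cite{KMZ24} is a recent study of curvature in a linear-quadratic problem with costly information. For static decisions, the failure of concavity in the amount of information goes back to Radner and Stiglitz \cite{RS84}, see also \cite{KMS08}. We know of no earlier convexity theorem in the noise parameters for a switching problem with a moving hidden state.

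\subsection{Contribution of the paper}
Our positive results assume constant coefficients and costs. They also assume that the payoffs are linear in a single factor $\ell^\ast X$, where $\ell^\ast F=\lambda\ell^\ast$. If $\lambda=0$ the payoffs may be affine. The number of modes is arbitrary.

Firstly, if $X_0$ is known and $FCC^\ast+CC^\ast F^\ast\le2\lambda CC^\ast$, then $v_i$ is jointly convex in the matrix $R$ and the costs (Theorem \ref{thm:cov}). The same holds for a scalar Brownian signal with a scalar observation and any Gaussian initial law.

Secondly, if $X_0$ is known and $F=\lambda I$ with $\lambda\le0$, then $v_i$ is convex in the amplitude of the observation noise. If the payoffs also vanish at $X_0$, it is jointly convex in the two noise amplitudes and the costs (Theorem \ref{thm:amp}). In the example of \cite{LNO14} the value is therefore convex in $1/G^2$ for every $F$, and jointly convex in $(C,1/G)$ for $F\le0$.

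Thirdly, in that example convexity in $C$ holds for all horizons and costs if and only if $F\le0$ (Theorem \ref{thm:example}). We also show that neither power of the noise amplitude can be lowered, and we give counterexamples to several natural extensions (Proposition \ref{prop:sharp}).

The proofs use the variance of the filter as a new time. The parameters then enter only through the time $\ct(s)$ needed to accumulate the variance $s$, and our main task is to prove concavity properties of $\ct(s)$. Such time changes are familiar from comparison results for option prices \cite{H98,JT03}. We also borrow the classical device of testing with a fixed linear filter, and in Section \ref{sec:amp} we describe the noise as a delay. Stopping with delayed information is treated in \cite{Ok05}.

\subsection{Organization of the paper}
Section \ref{sec:prel} fixes the assumptions. In Section \ref{sec:filter} we recall the filter and express the value through $\ct$. Sections \ref{sec:cov} and \ref{sec:amp} contain the two convexity theorems and their proofs. Section \ref{sec:example} treats the example and the counterexamples, and Section \ref{sec:summary} lists what remains open.

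\section{Preliminaries and Assumptions}\label{sec:prel}
\noindent
In \eqref{eq:system}, $X$ takes values in $\R^{N_1}$ and $Y$ in $\R^{N_2}$. The matrices $F,C,G,R$ are constant, and $R$ is symmetric and positive definite. The initial state $X_0\sim\mathcal N(m_0,\theta_0)$ is independent of $(W,U)$. A star denotes the transpose, $Q=CC^\ast$, and symmetric matrices are ordered as quadratic forms. All filtrations are augmented in the usual way.

There are finitely many modes. We assume that, for some $\ell\in\R^{N_1}$ and $\lambda\in\R$,
\begin{equation}\label{ass:payoff}
\ell^\ast F=\lambda\ell^\ast,\qquad f_j(x)=\phi_j(\ell^\ast x),\qquad \phi_j(z)=a_jz+b_j,\qquad b_j=0\ \text{ if }\lambda\ne0.
\end{equation}
The cost matrix $c=(c_{j,k})$ is constant and belongs to the convex cone defined by
\begin{equation}\label{ass:cost}
c_{j,j}=0,\qquad c_{j,k}\ge0,\qquad c_{j,k}+c_{k,l}\ge c_{j,l}.
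\end{equation}

A strategy is a finite sequence $(\tau_k,\xi_k)_{k=1}^n$. Here $\tau_1\le\dots\le\tau_n\le T$ are $\F^Y$-stopping times, $\xi_k$ is an $\F^Y_{\tau_k}$-measurable mode, and $\xi_0=i$. We allow $\xi_k=\xi_{k-1}$, and we take $\mu_t$ right-continuous. By truncation and dominated convergence, a random finite number of switches gives the same supremum in \eqref{eq:value}. The profit of each strategy is continuous in $c$ and is largest at $c=0$. Hence $v_i$ converges to its value at $c=0$ as $c\to0$.

We let $v_i^\infty\ge v_i$ be the value when the manager also observes $X$. It does not depend on $G$ or $R$. Finally, we put
\[
H(t)=\int_0^te^{\lambda u}du,\qquad \Sigma(t)=\int_0^te^{-2\lambda u}du.
\]

\section{The filtering problem}\label{sec:filter}

\subsection{Kalman-Bucy filter}
Given $\F^Y_t$, the law of $X_t$ is $\mathcal N(m_t,\theta_t)$, where
\begin{align}
dm_t&=Fm_t\,dt+\theta_tG^\ast R^{-1}(dY_t-Gm_t\,dt),\label{eq:mean}\\
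\theta_t'&=F\theta_t+\theta_tF^\ast+Q-\theta_tG^\ast R^{-1}G\theta_t.\notag
\end{align}
Moreover, $R^{-1/2}(Y_t-\int_0^tGm_u\,du)$ is an $\F^Y$-Brownian motion. For these facts see Chapter 6 of \cite{BC09}. Let
\[
Z_t=e^{-\lambda t}\ell^\ast X_t,\qquad M_t=\E[Z_t\,|\,\F^Y_t],\qquad z_0=\ell^\ast m_0.
\]
By \eqref{ass:payoff} and \eqref{eq:mean}, $M$ is a continuous Gaussian martingale starting at $z_0$. Its increments after time $t$ are independent of $\F^Y_t$, and its variance is
\[
A(t)=\int_0^te^{-2\lambda u}\,|R^{-1/2}G\theta_u\ell|^2\,du.
\]
This is a smooth function of $(t,R)$. We define the \emph{information clock}
\[
\ct(s)=\inf\{t\ge0:A(t)\ge s\}\wedge T,\qquad s\ge0.
\]
It is non-decreasing and left-continuous, $\ct(0)=0$, and $A(\ct(s))=s\wedge A(T)$.

\subsection{Connection to a Brownian switching problem}
Let $B$ be a standard Brownian motion starting at $z_0$. Let $\mathcal M_i$ be the set of finite sequences $(s_k,\xi_k)_{k=1}^n$ such that $s_1\le\dots\le s_n$ are bounded $\F^B$-stopping times, $\xi_k$ is an $\F^B_{s_k}$-measurable mode, $\xi_0=i$, and
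\[
g_k:=\phi_{\xi_k}(B_{s_k})-\phi_{\xi_{k-1}}(B_{s_k})\ge0.
\]
The set $\mathcal M_i$ does not depend on $C$, $G$, $R$ or $c$.

\begin{proposition}\label{prop:rep}
Assume \eqref{ass:payoff} and \eqref{ass:cost}. Then
\begin{equation}\label{eq:rep}
v_i=\phi_i(z_0)H(T)+\sup_{\mathcal M_i}\E\sum_k\Bigl[g_k\bigl(H(T)-H(\ct(s_k))\bigr)-c_{\xi_{k-1},\xi_k}\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
By conditioning, we may replace $f_{\mu_t}(X_t)$ in \eqref{eq:value} by $e^{\lambda t}\phi_{\mu_t}(M_t)$. Suppose that switches are restricted to a finite grid. The value is then given by a backward recursion which involves only the laws of the increments of $M$, because these are independent of the past. The same recursion arises for the process $B_{A(t)}$ with the filtration $\F^B_{A(t)}$. In both models the grid values converge to the unrestricted value, as one sees by rounding switching times upwards and using dominated convergence. We may therefore assume that $M_t=B_{A(t)}$ and that the filtration is $\F^B_{A(t)}$.

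Given a strategy $\mu$, we construct a strategy $\mu'$ which follows $\mu$ only when it would otherwise earn less. Put $\tau_0'=0$, $\xi_0'=i$ and
\[
\tau_k'=\inf\bigl\{t\in[\tau_{k-1}',T):\phi_{\mu_t}(M_t)>\phi_{\xi_{k-1}'}(M_t)\bigr\},\qquad \xi_k'=\mu_{\tau_k'}.
\]
If the set is empty we put $\tau_k'=T$ and $\xi_k'=\xi_{k-1}'$. Otherwise, since $M$ is continuous and $\mu$ is constant just to the right of $\tau_k'$, we have $\xi_k'\ne\xi_{k-1}'$ and $\phi_{\xi_k'}(M_{\tau_k'})\ge\phi_{\xi_{k-1}'}(M_{\tau_k'})$. The modes visited by $\mu'$ form a subsequence of those visited by $\mu$. Thus $\mu'$ has no more switches than $\mu$ and, by \eqref{ass:cost}, no larger cost. Also, $\phi_{\mu_t'}(M_t)\ge\phi_{\mu_t}(M_t)$ for $t<T$. Hence it suffices to consider strategies in which no switch lowers the current payoff rate.

By optional sampling, the expected profit of such a strategy is
\begin{equation}\label{eq:profit}
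\phi_i(z_0)H(T)+\E\sum_k\Bigl[(\phi_{\xi_k}-\phi_{\xi_{k-1}})(M_{\tau_k})\bigl(H(T)-H(\tau_k)\bigr)-c_{\xi_{k-1},\xi_k}\Bigr].
\end{equation}
Put $s_k=A(\tau_k)$. The event $\{s_k<s,\ \xi_k=j\}$ is the union of the events $\{\tau_k\le q,\ \xi_k=j\}$ over $q\in(\mathbb Q\cap[0,T])\cup\{T\}$ with $A(q)<s$, so it belongs to $\F^B_s$. Hence $(s_k,\xi_k)_k\in\mathcal M_i$. Since $\ct(s_k)\le\tau_k$ and $g_k\ge0$, we obtain the inequality $\le$ in \eqref{eq:rep}.

Conversely, take an element of $\mathcal M_i$ and cancel the switches with $s_k>A(T)$. This does not decrease the sum in \eqref{eq:rep}. Put $\tau_k=\ct(s_k)$. For $t<T$ we have $\{\tau_k\le t\}=\{s_k\le A(t)\}$, so this defines a strategy. At the remaining switches $M_{\tau_k}=B_{s_k}$, and \eqref{eq:profit} gives the inequality $\ge$.
\end{proof}

Since $g_k\ge0$, and since a supremum of convex functions is convex, we obtain the following criterion.

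\begin{corollary}\label{cor:criterion}
Assume \eqref{ass:payoff} and \eqref{ass:cost}, and let $C,G,R$ depend on a parameter $p$ in a convex set. If $H(\ct(s))$ is concave in $p$ for every $s>0$, then $v_i$ is jointly convex in $(p,c)$.
\end{corollary}

\begin{remark}\label{rmk:full}
If $\theta_0=0$, the same proof with $M=Z$ shows that \eqref{eq:rep} holds for $v_i^\infty$, with $A(t)=\ell^\ast Q\ell\,\Sigma(t)$.
\end{remark}

\section{Convexity in the noise covariance}\label{sec:cov}
\noindent
This section is devoted to the following theorem.

\begin{theorem}\label{thm:cov}
Assume \eqref{ass:payoff}, \eqref{ass:cost} and one of the following conditions.
\begin{enumerate}
\item[(i)] $\theta_0=0$ and $FQ+QF^\ast\le2\lambda Q$.
\item[(ii)] $N_1=N_2=1$, $F=\lambda=0$, and $\theta_0\ge0$ is arbitrary.
\end{enumerate}
Then $v_i$ is jointly convex in the positive definite matrix $R$ and the costs $c$, for every $T$, $G$ and $m_0$.
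\end{theorem}

The inequality in (i) holds for every $C$ if $F=\lambda I$, and so for every scalar signal. It also holds if $F$ and $Q$ are diagonal and $\lambda$ is the largest diagonal entry of $F$. The observations may thus mix the factor with independent disturbances which decay at least as fast as the factor does.

By Corollary \ref{cor:criterion} we have to prove that $H(\ct(s))$ is concave in $R$. We write $A(t,R)$ and $\ct(s,R)$ to show the dependence on $R$. These functions do not depend on $m_0$, so we take $m_0=0$ when we study them.

\subsection{A preliminary lemma}
We take the filter which is optimal for one time and one noise covariance, and we use it at all others.

\begin{lemma}\label{lem:test}
Assume \eqref{ass:payoff} and condition (i), and fix $t_0>0$ and $R_0$. There exist $C^2$ functions $\beta(t)$, $n(t)$ and $\rho(t,R)$, with $\rho$ linear in $R$, such that
\begin{equation}\label{eq:CS}
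\beta(t)^2\le A(t,R)\bigl(n(t)+\rho(t,R)\bigr)\quad\text{for all $t$ and $R$},
\end{equation}
and $\beta(t_0)=n(t_0)+\rho(t_0,R_0)=A(t_0,R_0)$. Furthermore, at $t=t_0$ and for every $R$,
\begin{equation}\label{eq:jets}
\beta''=\lambda^2\beta,\qquad n'\ge0,\qquad n''\le2\lambda n',\qquad \partial_t\rho=\partial_t^2\rho=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_t$ correspond to $R_0$, and let $\Phi(t,r)$ be the transition matrix of $F-\theta_tG^\ast R_0^{-1}G$. Define
\[
h(u)=e^{-\lambda t_0}R_0^{-1}G\,\theta_{t_0-u}\,\Phi(t_0,t_0-u)^\ast\ell,\qquad 0\le u\le t_0,
\]
and $h(u)=0$ for $u>t_0$. The function $h$ is smooth on $[0,t_0]$, and $h(t_0)=0$ because $\theta_0=0$. In the model with an arbitrary $R$, consider the $\F^Y_t$-measurable variable
\[
\Upsilon_t=\int_0^th(t-r)^\ast dY_r=\int_0^t\zeta(t-r)^\ast C\,dW_r+\int_0^th(t-r)^\ast R^{1/2}dU_r,
\]
where $\zeta'=F^\ast\zeta+G^\ast h$ and $\zeta(0)=0$. Since $Z_t=\int_0^te^{-\lambda r}\ell^\ast C\,dW_r$, we have $\Cov(Z_t,\Upsilon_t)=\beta(t)$ and $\Var\Upsilon_t=n(t)+\rho(t,R)$, where
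\[
\beta(t)=\int_0^te^{-\lambda(t-u)}\ell^\ast Q\zeta(u)\,du,\quad n(t)=\int_0^t\zeta^\ast Q\zeta\,du,\quad\rho(t,R)=\int_0^th^\ast Rh\,du.
\]
As $\Cov(Z_t,\Upsilon_t)=\Cov(M_t,\Upsilon_t)$, the Cauchy-Schwarz inequality gives \eqref{eq:CS}. At $(t_0,R_0)$ we have $\Upsilon_{t_0}=M_{t_0}$ by \eqref{eq:mean}, which gives the stated equalities.

The function $\zeta$ is $C^1$. So is $h^\ast Rh$, which vanishes at $t_0$ together with its derivative. This proves the regularity and the claims about $\rho$. At $t_0$ we have $\zeta'=F^\ast\zeta$, and so
\[
n''=\zeta^\ast(FQ+QF^\ast)\zeta\le2\lambda\zeta^\ast Q\zeta=2\lambda n'.
\]
The matrix $N=2\lambda Q-FQ-QF^\ast$ is positive semi-definite and $\ell^\ast N\ell=0$. Hence $N\ell=0$, that is, $FQ\ell=\lambda Q\ell$. Differentiating $\beta'+\lambda\beta=\ell^\ast Q\zeta$ at $t_0$ now gives $\beta''+\lambda\beta'=\lambda(\beta'+\lambda\beta)$, which completes the proof.
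\end{proof}

\subsection{Step 1: A known initial state}

\begin{proposition}\label{prop:known}
Assume \eqref{ass:payoff} and condition (i). Then $R\mapsto H(\ct(s,R))$ is concave for every $s>0$.
\end{proposition}

\begin{proof}
Fix a line segment $R(\alpha)$, $\alpha\in[0,1]$, of positive definite matrices, and write $\alpha$ in place of $R(\alpha)$ in all arguments. By Sard's theorem, almost every $s>0$ is a regular value of the smooth function $A(t,\alpha)$ on $(0,\infty)\times(0,1)$. Since $\ct$ is left-continuous in $s$, it suffices to treat such values.

The function $y(\alpha)=H(\ct(s,\alpha))$ is lower semi-continuous, because $A$ is continuous. Suppose that it is not concave. Then it lies somewhere below its chord over an interval $[\alpha_1,\alpha_2]$. Add $\eta(\alpha-\alpha_1)(\alpha-\alpha_2)$ to the chord, with $\eta>0$ small. The difference between $y$ and this parabola attains a negative minimum at an interior point $\alpha_0$. After a vertical shift we have a parabola $P$ such that
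\[
P''>0,\qquad P\le y\ \text{ near }\alpha_0,\qquad P(\alpha_0)=y(\alpha_0).
\]
Put $t_0=\ct(s,\alpha_0)>0$. Since $y\le H(T)$ and $P$ has no local maximum, $t_0<T$. Hence $A(t_0,\alpha_0)=s$. Near $\alpha_0$ the curve $\vartheta=H^{-1}\circ P$ satisfies $\vartheta(\alpha)\le\ct(s,\alpha)$, and therefore
\begin{equation}\label{eq:below}
A(\vartheta(\alpha),\alpha)\le s,\quad\text{with equality at }\alpha_0.
\end{equation}
In particular, $\vartheta'\partial_tA+\partial_\alpha A=0$ at $(t_0,\alpha_0)$. As $s$ is a regular value, $\partial_tA(t_0,\alpha_0)$ cannot vanish, so it is positive.

Apply Lemma \ref{lem:test} at $(t_0,R(\alpha_0))$ and put $\Psi=\beta^2/s-n$. By \eqref{eq:CS},
\begin{equation}\label{eq:touch}
\Psi(t)-\rho(t,\alpha)\le\frac{n(t)+\rho(t,\alpha)}{s}\,\bigl(A(t,\alpha)-s\bigr),
\end{equation}
and both sides vanish at $(t_0,\alpha_0)$. Their $t$-derivatives must agree at this point, so $\Psi'(t_0)=\partial_tA(t_0,\alpha_0)>0$. By \eqref{eq:jets}, at $t_0$,
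\[
\Psi'=\frac2s\beta\beta'-n',\qquad\Psi''\ge\frac2s\bigl(\beta'^2+\lambda^2\beta^2\bigr)-2\lambda n'.
\]
If $\lambda\le0$, this gives $\Psi''\ge0$. If $\lambda>0$, it gives $\Psi''-2\lambda\Psi'\ge2(\beta'-\lambda\beta)^2/s\ge0$. In both cases
\[
\Psi''(t_0)\ge\lambda\Psi'(t_0).
\]

By \eqref{eq:below} and \eqref{eq:touch}, the function $\alpha\mapsto\Psi(\vartheta(\alpha))-\rho(\vartheta(\alpha),\alpha)$ has a local maximum at $\alpha_0$. The term with $\rho$ does not contribute to its second derivative there, because $\rho$ is affine in $\alpha$ and $\partial_t\rho$, $\partial_t^2\rho$ and $\partial_\alpha\partial_t\rho$ vanish at $t_0$. Since $P''=e^{\lambda\vartheta}(\vartheta''+\lambda\vartheta'^2)$, the second derivative equals
\[
\Psi''\vartheta'^2+\Psi'\vartheta''=(\Psi''-\lambda\Psi')\vartheta'^2+e^{-\lambda t_0}\Psi'P''>0.
\]
This contradiction proves the proposition.
\end{proof}

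\subsection{Step 2: An uncertain initial state}
When $\theta_0>0$ the kernel $h$ no longer vanishes at $t_0$. For a scalar Brownian signal we can stretch it instead.

\begin{proposition}\label{prop:prior}
Under condition (ii), $R\mapsto\ct(s,R)$ is concave for every $s>0$.
\end{proposition}

\begin{proof}
The claim is trivial if $\ell G=0$, and otherwise we may assume that $\ell=G=1$. For $h\in L^2[0,1]$ put $\zeta(u)=\int_0^uh$ and $\Upsilon_t=t^{-1}\int_0^th(1-r/t)\,dY_r$. Then
\[
A(t,R)\ge2\Cov(X_t,\Upsilon_t)-\Var\Upsilon_t=\beta_0+\beta_1t-\frac Rt\int_0^1h^2\,du,
\]
where $\beta_0=\theta_0\zeta(1)(2-\zeta(1))$ and $\beta_1=Q\int_0^1\zeta(2-\zeta)\,du$. Equality holds if $\Upsilon_t=m_t$. The weight of $dY_r$ in $m_t$ is $R^{-1}\theta_r\exp(-R^{-1}\int_r^t\theta_u\,du)$, which is non-negative and has integral at most one. We may therefore restrict attention to non-zero $h\ge0$ with $\zeta(1)\le1$, and for these $\beta_1\ge0$.

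Thus $A(t,R)\ge s$ if and only if, for some such $h$,
\[
\beta_1t^2+(\beta_0-s)t\ge R\int_0^1h^2\,du.
\]
For fixed $h$ the left side is convex in $t$ and vanishes at $t=0$. The first $t>0$ satisfying the inequality is therefore a concave function of $R$, or is identically infinite. Finally, $\ct(s,R)$ is the infimum of these functions and the constant $T$.
\end{proof}

\subsection{The final proof of Theorem \ref{thm:cov}}
Under (i), combine Proposition \ref{prop:known} with Corollary \ref{cor:criterion}. Under (ii) we have $H(t)=t$, and we use Proposition \ref{prop:prior} instead.\qed

\section{Convexity in the amplitudes}\label{sec:amp}
\noindent
We now fix matrices $C$ and $G$ and consider, for $\sigma,\e>0$,
\begin{equation}\label{eq:ampsystem}
dX_t=\lambda X_t\,dt+\sigma C\,dW_t,\quad X_0=m_0,\qquad dY_t=GX_t\,dt+\e\,dU_t.
\end{equation}
A noise covariance $\e^2R_0$ is covered by absorbing $R_0^{-1/2}$ into $G$.

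\begin{theorem}\label{thm:amp}
Assume \eqref{ass:payoff}, \eqref{ass:cost} and \eqref{eq:ampsystem} with $\lambda\le0$.
\begin{enumerate}
\item[(i)] For fixed $\sigma$, the value $v_i$ is jointly convex in $(\e,c)$.
\item[(ii)] If $f_j(m_0)=0$ for all $j$, then $v_i$ is jointly convex, and positively homogeneous of degree one, in $(\sigma,\e,c)$.
\end{enumerate}
\end{theorem}

\subsection{A preliminary lemma}
Consider the scalar case $\sigma=C=G=\ell=1$, with any $\lambda\in\R$. Then $\theta'=1+2\lambda\theta-\theta^2/\e^2$ and $\theta_0=0$. Define the \emph{lag} $L=L(t,\e)\in[0,t]$ by
\[
\theta_t=\int_0^Le^{2\lambda u}du.
\]
A manager who sees $X$ exactly, but with the delay $L$, has the same mean square error as the filter. Let $S(u)=\sinh(\lambda u)/\lambda$, with $S(u)=u$ if $\lambda=0$.

\begin{lemma}\label{lem:lag}
We have $A(t)=\Sigma(t-L)$, $S(L)<\e$ and
\begin{equation}\label{eq:lag}
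t=\int_0^L\frac{du}{1-S(u)^2/\e^2}.
\end{equation}
The lag is jointly concave in $(t,\e)\in[0,\infty)\times(0,\infty)$.
\end{lemma}

\begin{proof}
The first claim follows from $A(t)=\Sigma(t)-e^{-2\lambda t}\theta_t$. Since $1+2\lambda\theta=e^{2\lambda L}$ and $\theta=e^{\lambda L}S(L)$, the Riccati equation becomes $\partial_tL=1-S(L)^2/\e^2$, with $L=0$ at $t=0$. This gives $S(L)<\e$ and \eqref{eq:lag}.

Expanding the integrand, we can write \eqref{eq:lag} as $t=\Theta(L,\e)$, where
\[
\Theta(l,\e)=l+\sum_{p=2,4,6,\dots}\e^{-p}I_p(l)\in[0,\infty],\qquad I_p(l)=\int_0^lS(u)^p\,du.
\]
We claim that every term is jointly convex in $(l,\e)$. The Hessian of $\e^{-p}I_p(l)$ has non-negative diagonal entries. Its determinant is non-negative if $(p+1)I_pI_p''\ge pI_p'^2$, and this reduces to $(p+1)I_pS'\ge S^{p+1}$. As $S'$ is non-decreasing on $[0,\infty)$,
\[
S(l)^{p+1}=(p+1)\int_0^lS^pS'\,du\le(p+1)I_p(l)S'(l),
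\]
which proves the claim. Hence the set $\{(l,t,\e):l\ge0,\ \Theta(l,\e)\le t\}$ is convex. This set equals $\{0\le l\le L(t,\e)\}$, so $L$ is concave.
\end{proof}

\subsection{The final proof of Theorem \ref{thm:amp}}
Write $X_t=e^{\lambda t}m_0+\sigma C\chi_t$, where $d\chi=\lambda\chi\,dt+dW$ and $\chi_0=0$. Orthogonal maps preserve the laws of $\chi$ and $U$. By the singular value decomposition of $GC$, the observation is therefore equivalent to independent scalar observations $\sigma k_j\chi^j_t\,dt+\e\,dU^j_t$, with $k_j>0$, together with independent noise. If $\ell^\ast C\chi=\sum_jw_j\chi^j$ in these coordinates, Lemma \ref{lem:lag} gives
\[
A(t)=\sigma^2\sum_{j}w_j^2\,\Sigma\Bigl(t-L\Bigl(t,\frac{\e}{\sigma k_j}\Bigr)\Bigr),
\]
where the sum runs over the observed coordinates. Since $\lambda\le0$, the function $\Sigma$ is convex and increasing. Hence $A$ is jointly convex in $(t,\e)$. For $s>0$ the set $\{(t,\e):0\le t\le T,\ A<s\}$ is then convex, and its upper boundary $\e\mapsto\ct(s)$ is concave. Since $H$ is concave and increasing, $H(\ct(s))$ is concave in $\e$. Corollary \ref{cor:criterion} now gives (i).

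If $f_j(m_0)=0$ for all $j$, then $f_j(X_t)=\sigma a_j\ell^\ast C\chi_t$. The filtration $\F^Y$ depends on $(\sigma,\e)$ only through $\e/\sigma$. Consequently,
\begin{equation}\label{eq:scaling}
v_i(\sigma,\e,c)=\sigma\,v_i(1,\e/\sigma,c/\sigma).
\end{equation}
The right side is the perspective of the convex function in (i), so it is convex and homogeneous. This proves (ii).\qed

\medskip
We will repeatedly use the fact that $q(x)/x$ is non-increasing when $q$ is non-negative and concave on $(0,\infty)$. In particular, for $p>0$ and any constant $\bar v\ge v_i$,
\begin{equation}\label{eq:ratio}
v_i\text{ convex in }\e^p\quad\Longrightarrow\quad(\bar v-v_i)/\e^p\text{ is non-increasing in }\e.
\end{equation}
Multiplying $G$ by $k$ is equivalent to dividing the noise amplitude by $k$. With $\bar v=v_i^\infty$, the two theorems therefore limit what a better sensor can achieve.

\begin{corollary}
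Let $k\ge1$. Under the assumptions of Theorem \ref{thm:cov},
\[
v_i^\infty-v_i(kG)\ge k^{-2}\bigl(v_i^\infty-v_i(G)\bigr).
\]
Under those of Theorem \ref{thm:amp}, $k^{-2}$ can be replaced by $k^{-1}$. In that case doubling $G$ never removes more than half of the loss, and $v_i^\infty\ge2v_i(2G)-v_i(G)$.
\end{corollary}

\section{The two-mode example}\label{sec:example}
\noindent
We return to the example in Section 7 of \cite{LNO14}. With $\e=1/G$ it reads
\begin{equation}\label{eq:example}
\begin{gathered}
dX_t=FX_t\,dt+C\,dW_t,\quad X_0=0,\qquad dY_t=X_t\,dt+\e\,dU_t,\\
f_0=0,\qquad f_1(x)=x,
\end{gathered}
\end{equation}
where all quantities are scalar and $C>0$. When $c=0$ the manager optimizes at each time separately. Approximating this rule on a grid, we find
\begin{equation}\label{eq:zerocost}
v_i=\int_0^T\E\bigl[\E[f_1(X_t)\,|\,\F^Y_t]^+\bigr]dt=\frac1{\sqrt{2\pi}}\int_0^Te^{Ft}\sqrt{A(t)}\,dt.
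\end{equation}
A failure of convexity is a strict inequality involving three parameter values. If it occurs at $c=0$, it therefore persists for all sufficiently small costs.

\subsection{The influence of the drift}

\begin{theorem}\label{thm:example}
Consider \eqref{eq:example} with a given $F\in\R$. The following are equivalent.
\begin{enumerate}
\item[(i)] $F\le0$.
\item[(ii)] $v_i$ is convex in $C$ for all $\e$, all $T$ and all positive costs.
\item[(iii)] $v_i$ is convex in $\e$ for all $C$, all $T$ and all positive costs.
\end{enumerate}
If $F>0$, then (ii) and (iii) fail for every sufficiently large $T$, once the costs are small enough.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:amp}, (i) implies (ii) and (iii). Let $F>0$. After rescaling time we may assume that $F=1$. We take $c=0$. The identity \eqref{eq:scaling} holds for every $\lambda$, so convexity in $C$ and in $\e$ are then equivalent. It suffices to disprove the latter for $C=1$.

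For $z\in(0,1)$ let $r=-\frac12\log(1-z^2)$, so that $\Sigma(r)=z^2/2$. Under full information $A$ reaches $z^2/2$ at time $r$. By Lemma \ref{lem:lag}, under partial information it does so at the time $t$ with $t-L(t,\e)=r$. Let $L$ denote the lag at that time. Writing $\sqrt{2A}=\int_0^1\mathbf 1_{\{A\ge z^2/2\}}dz$ in \eqref{eq:zerocost}, we obtain
\[
2\sqrt\pi\,(v_i^\infty-v_i)=\int_0^1\bigl(e^{(r+L)\wedge T}-e^{r\wedge T}\bigr)dz.
\]
As $T\to\infty$, this increases to
\[
\Lambda(\e)=\int_0^1\frac{e^L-1}{\sqrt{1-z^2}}\,dz.
\]
Since $\sinh L<\e$, we have $e^L-1\le\e+\e^2/2$. On the other hand, by \eqref{eq:lag},
\[
r=\int_0^L\frac{\sinh^2u}{\e^2-\sinh^2u}\,du\le\int_0^L\frac{\sinh u\cosh u}{\e^2-\sinh^2u}\,du=-\frac12\log\Bigl(1-\frac{\sinh^2L}{\e^2}\Bigr).
\]
Hence $\sinh L\ge\e z$ and $e^L\ge2\e z$. Integrating the two bounds, we get
\[
2\e-\frac\pi2\le\Lambda(\e)\le\frac\pi2\Bigl(\e+\frac{\e^2}2\Bigr).
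\]
Thus $\Lambda(\e)/\e$ is less than $1.7$ at $\e=1/10$ and greater than $1.8$ at $\e=10$. The same inequalities hold for all large $T$, and by \eqref{eq:ratio} the value is then not convex in $\e$.
\end{proof}

\begin{remark}\label{rmk:concave}
Let $F=0$ and $\nu=\min(c_{0,1},c_{1,0})>0$. Comparing with the strategy which never switches, and using Doob's inequality and \eqref{eq:sd}, we find
\[
v_i\le\E\bigl[(T\sup\nolimits_{t\le T}|m_t|-\nu)^+\bigr]\le T^2A(T)/\nu=O(G^2)\quad\text{as }G\to0.
\]
Also $v_i>0$ for $G>0$, since a single switch at $T/2$ is profitable with positive probability. Hence $v_i$ is not concave in $G$. This is an instance of the phenomenon in \cite{RS84}.
\end{remark}

\subsection{The influence of the other assumptions}

\begin{proposition}\label{prop:sharp}
The following statements hold with strictly positive switching costs and $R=\e^2I$.
\begin{enumerate}
\item[(a)] In \eqref{eq:example} with $F=0$, the value is not convex in $\e^p$ for any $p\in(0,1)$.
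\item[(b)] For every $p\in(0,2)$ there is a model satisfying the assumptions of Theorem \ref{thm:cov}\,(i), with $\lambda=0$, whose value is not convex in $\e^p$.
\item[(c)] Theorem \ref{thm:amp}\,(i) can fail if $X_0$ is a non-degenerate Gaussian variable.
\item[(d)] Theorem \ref{thm:amp}\,(i) can fail for linear payoffs depending on several factors.
\item[(e)] Theorems \ref{thm:cov} and \ref{thm:amp}\,(i) can fail for a bounded, smooth and non-decreasing payoff $f_1$.
\item[(f)] Theorem \ref{thm:cov} can fail if $C$ and $G$ depend on time.
\end{enumerate}
\end{proposition}

\begin{proof}
Pointwise limits of convex functions are convex, so in (b)--(f) it suffices to disprove convexity for a limit of models. We also use the following consequence of \eqref{eq:ratio}: if $v_i$ is non-constant and $0\le\bar v-v_i=o(\e^p)$ as $\e\to0$, then $v_i$ is not convex in $\e^p$. Unless stated otherwise, the model is \eqref{eq:example} with $F=0$ and $C=1$.

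(a) By \eqref{eq:scaling} we may take $C=1$. Lemma \ref{lem:lag} gives $s\wedge T\le\ct(s)\le(s+\e)\wedge T$. For an element of $\mathcal M_i$, let $j$ be the mode held at Brownian time $T$. Then $\E\sum_{s_k\le T}g_k=\E[a_jB_T]\le\E[B_T^+]$. Proposition \ref{prop:rep} and Remark \ref{rmk:full} now give $v_i^\infty-v_i\le\e\,\E[B_T^+]=o(\e^p)$. The value is non-constant by Remark \ref{rmk:concave}.

(b) Take $F=\diag(0,-\kappa)$, $C=\diag(1,\kappa)$, $G=(1,1)$, $\ell=(1,0)^\ast$, $X_0=0$, $f_0=0$, $f_1(x)=x_1$ and $c=0$. On $L^2[0,t]$, let $K$ be the operator with kernel $r\wedge r'$, let $V_\kappa$ be the causal convolution with $\kappa e^{-\kappa u}$, and let $b(r)=r$. Linear regression of $X^1_t$ on the observation gives
\[
A(t)=\bigl\langle b,(K+V_\kappa V_\kappa^\ast+\e^2)^{-1}b\bigr\rangle.
\]
As $\kappa\to\infty$, the contractions $V_\kappa$ and $V_\kappa^\ast$ converge strongly to the identity. The inverses above are bounded by $\e^{-2}$, so they too converge strongly. By \eqref{eq:zerocost} the value converges to $w(\sqrt{1+\e^2})$, where
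\[
w(x)=\frac1{\sqrt{2\pi}}\int_0^T\sqrt{t-x\tanh(t/x)}\,dt.
\]
The function $w$ is strictly decreasing. It is convex by Theorem \ref{thm:amp}, and hence locally Lipschitz. Thus $0\le w(1)-w(\sqrt{1+\e^2})=O(\e^2)=o(\e^p)$.

(c) Let $X_0\sim\mathcal N(0,1)$, $c=0$ and $C\to0$. Then $A(t)\to t/(t+\e^2)$. In the limit, \eqref{eq:zerocost} gives
\[
0<T-\sqrt{2\pi}\,v_i\le\int_0^T\frac{\e^2}{t+\e^2}\,dt=o(\e).
\]

(d) Let $T=3$ and let $X$ be a standard Brownian motion in $\R^{n+1}$, observed with $G=\diag(n,\dots,n,1)$. The initial mode $0$ has payoff zero. The other modes are the vectors $e\in\{-1,1\}^{n+1}$, with
\[
f_e(x)=\frac1n\sum_{j\le n}e_jx_j+\eta\,e_{n+1}x_{n+1}.
\]
Leaving mode $0$ costs $\kappa$, and every other switch costs $1/\kappa$. As $\kappa\to0$ the gain from a second switch tends to zero, by dominated convergence, and the value tends to
\[
\sup_\tau\E\Bigl[(3-\tau)\Bigl(\frac1n\sum_{j\le n}|m^j_\tau|+\eta|m^{n+1}_\tau|\Bigr)\Bigr].
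\]
The processes $m^j$, $j\le n$, are independent Brownian motions, run with a deterministic clock which differs from $t$ by at most $\e/n$. By the law of large numbers in $C[0,3]$, the average converges to $\sqrt{2t/\pi}$ in expected uniform norm as $n\to\infty$. The value thus tends to
\[
w_\eta(\e)=\sup_\tau\E\bigl[(3-\tau)\bigl(\sqrt{2\tau/\pi}+\eta|m_\tau|\bigr)\bigr],
\]
where $m$ is the filter of the last coordinate. The function $(3-t)\sqrt t$ has its only maximum at $t=1$. Hence $\eta^2$-optimal stopping times converge to $1$ in probability as $\eta\to0$, and
\[
\frac{w_\eta(\e)-w_0}{\eta}\longrightarrow2\,\E|m_1|=\sqrt{8/\pi}\,\sqrt{1-\e\tanh(1/\e)}.
\]
Here $w_0$ does not depend on $\e$, and the limit is strictly concave for small $\e$.

(e) Let $f_1$ be bounded, smooth and non-decreasing, with zero set $[-1,1]$, and let $c=0$. Then $v_i<v_i^\infty$, by the first equality in \eqref{eq:zerocost} and the strict form of Jensen's inequality. The rule which selects mode $1$ when $m_t>0$ loses nothing unless $|X_t-m_t|\ge1$. Since $\theta_t\le\e$,
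\[
0<v_i^\infty-v_i\le2T\|f_1\|_\infty e^{-1/(2\e)}=o(\e^2).
\]

(f) Let $X_0=1$ and $C_t=\mathbf 1_{[0,1]}(t)$, so that $X_t=X_1\sim\mathcal N(1,1)$ for $t\ge1$. The initial mode is $0$ and $T=2+K$. Let $G_t^2=1/\eta$ on $[1,1+\eta]$, $G_t^2=1/\eta^2$ on $[2,2+\eta]$, and $G_t=0$ elsewhere. Let $c_{0,1}=\eta$ and $c_{1,0}=1/\eta$.

The two bursts amount to measurements of $X_1$ with error variances $R$ and $\eta R$. The value lies between the values obtained by delivering both measurements at the start, or both at the end, of their bursts. These bounds are given by three-step backward recursions, and they have a common limit as $\eta\to0$. In the limit opening is free and irreversible, and $X_1$ is revealed at time $2$. For large $K$ it is not optimal to open at time $0$, since $K\,\E[X_1^+]>K+2$. The limiting value is then
\[
K\,\E[X_1^+]+\E\bigl[(m-K\,\E[X_1^-\,|\,m])^+\bigr],
\]
where $m$ is the conditional mean after the first measurement.

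Put $R=x/(2\log K)$ and let $K\to\infty$. Then $m\to X_1$, and the conditional variance is $R/(1+R)$. Gaussian tail asymptotics give $K\,\E[X_1^-\,|\,m]=K^{1-m^2/x+o(1)}$, locally uniformly in $m>0$. By dominated convergence the second term above tends to $\E[X_1\mathbf 1_{\{X_1>\sqrt x\}}]$. Its derivative in $x$ is $-\frac12\varphi(\sqrt x-1)$, where $\varphi$ is the standard normal density. This derivative is strictly decreasing on $(0,1)$, so the limit is not convex.
\end{proof}

\section{Summary and future research}\label{sec:summary}
\noindent
For constant costs and payoffs which are linear in one Ornstein-Uhlenbeck or Brownian factor, the value depends on the observation only through the information clock, and it is a convex, decreasing functional of $H\circ\ct$. We proved that this function is concave in the noise covariance under the assumptions of Theorem \ref{thm:cov}, and in the noise amplitude under those of Theorem \ref{thm:amp}. For the example of \cite{LNO14} this proves the observed convexity in $C$ when $F=0$. It also shows that the same shape is not a general law when $F>0$.

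Several questions remain open. Theorem \ref{thm:example} does not locate the horizon at which convexity is lost, and in particular it does not decide the case $F=T=1$ plotted in \cite{LNO14}. We do not know whether convexity in $\sigma$ alone requires the payoffs to vanish at the initial state. Nor do we know whether Theorem \ref{thm:cov} holds for constant coefficients without the matrix inequality, or for linear payoffs depending on several factors.

\begin{thebibliography}{KMZ24}

\bibitem[BC09]{BC09} A. Bain and D. Crisan, \emph{Fundamentals of Stochastic Filtering}, Springer, 2009.

\bibitem[DHP10]{DHP10} B. Djehiche, S. Hamad\`ene and A. Popier, \emph{A finite horizon optimal multiple switching problem}, SIAM J. Control Optim. \textbf{48} (2009/10), 2751--2770.

\bibitem[F78]{F78} H. F\"ahrmann, \emph{On optimal stopping of a Wiener process with incomplete data}, Theory Probab. Appl. \textbf{23} (1978), 138--143.

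\bibitem[H98]{H98} D. Hobson, \emph{Volatility misspecification, option pricing and superreplication via coupling}, Ann. Appl. Probab. \textbf{8} (1998), 193--205.

\bibitem[JT03]{JT03} S. Janson and J. Tysk, \emph{Volatility time and properties of option prices}, Ann. Appl. Probab. \textbf{13} (2003), 890--913.

\bibitem[KMS08]{KMS08} J. Keppo, G. Moscarini and L. Smith, \emph{The demand for information: more heat than light}, J. Econom. Theory \textbf{138} (2008), 21--50.

\bibitem[KMZ24]{KMZ24} C. Knochenhauer, A. Merkel and Y. Zhang, \emph{Continuous-time dynamic decision making with costly information}, arXiv:2408.09693.

\bibitem[LNO14]{LNO14} K. Li, K. Nystr\"om and M. Olofsson, \emph{Optimal switching problems under partial information}, arXiv:1403.1795.

\bibitem[{\O}05]{Ok05} B. {\O}ksendal, \emph{Optimal stopping with delayed information}, Stoch. Dyn. \textbf{5} (2005), 271--280.

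\bibitem[O15]{O15} M. Olofsson, \emph{A Brownian optimal switching problem under incomplete information}, arXiv:1501.06449.

\bibitem[PL81]{PL81} H. V. Poor and D. P. Looze, \emph{Minimax state estimation for linear stochastic systems with noise uncertainty}, IEEE Trans. Automat. Control \textbf{26} (1981), 902--906.

\bibitem[RS84]{RS84} R. Radner and J. E. Stiglitz, \emph{A nonconcavity in the value of information}, in: Bayesian Models in Economic Theory, North-Holland, 1984, 33--52.

\end{thebibliography}

\end{document}
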